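\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\intercal}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\AK}{\mathbf{A}_{\mathbf{K}}}
\newcommand{\tA}{\widetilde{\mathbf{A}}}
\newcommand{\tB}{\widetilde{\mathbf{B}}}
\newcommand{\tQ}{\widetilde{\mathbf{Q}}}
\newcommand{\tR}{\widetilde{\mathbf{R}}}
\newcommand{\tK}{\widetilde{\mathbf{K}}}
\newcommand{\tH}{\widetilde{\mathbf{H}}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\tu}{\tilde{\mathbf{u}}}
\DeclareMathOperator{\vech}{vech}
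\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Convergence Proof for Data-Driven Structured Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-driven Structured Policy Iteration (D2SPI), due to Alemzadeh, Talebi and Mesbahi, learns a distributed controller for identical linear agents from the data of one small clique. Its main theorem states that, given a stabilizing initial gain, enough excitation, and long enough finite policy evaluations, the learned gains converge to the optimal regulator of the clique. We give a short, self-contained proof. The policy iteration map attains its minimum at the optimal $\mathcal{Q}$-function, so its derivative vanishes there. This one fact absorbs both the estimation error and the loss of block structure that the error causes. The learned gain margin also converges, unless the agents' state matrix is zero, in which case its limiting formula is undefined. We work with the standard Bellman regressor. The original listing misprints it, and we show that the theorem fails with the printed formula.
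\end{abstract}

\begin{IEEEkeywords}
Data-driven policy iteration, structured control, recursive least squares, networked control systems
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{arge} networks of dynamical systems are hard to model, and their controllers can usually communicate only along the edges of a given graph. When the agents are identical, one may hope to experiment on a few of them and reuse the outcome everywhere. The D2SPI algorithm of Alemzadeh, Talebi and Mesbahi \cite{atm} does this. It runs $\mathcal{Q}$-learning on a temporary clique and extracts a self gain $K_k$, a cooperative gain $L_k$ and a margin $\tau_k$. These three quantities define a controller for the whole network.

The central guarantee is \cite[Theorem 2]{atm}: although every policy evaluation is stopped after finitely many samples, the three quantities converge, and the limiting gains solve the linear-quadratic regulator (LQR) problem of the clique. The proof in \cite{atm} has three layers. The first is a calculus of patterned matrices, with determinant and inverse formulas obtained by induction on the size of the clique. The second is Hewer's theorem on exact policy iteration \cite{hewer}. The third, which handles finite termination, is an induction on a joint Lyapunov function for the policy and the estimator, for which the reader is sent to Bradtke, Ydstie and Barto \cite{byb}.

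In this note we prove the theorem without quoting any of these results. Finite termination is handled by the first-derivative test and the triangle inequality. One misprint in the algorithm must be corrected first (Remark~\ref{rem:reading}). The same argument gives the network stability results of \cite{atm} under finite termination, for a nonzero state matrix and subject to a condition on the graph that cannot simply be dropped.

Section~\ref{sec:setup} gives the setting, the idea of the proof and earlier work. Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} explains by examples each departure from \cite{atm}, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\textbf{Notation.} $\mathbb{S}^p$ is the space of real symmetric $p\times p$ matrices, with the semidefinite order $\preceq$. The vector $\vech(\bH)$ lists the lower triangle of $\bH\in\mathbb{S}^p$, and $\|\bH\|$ is its Euclidean norm. The vector $q(z)$ of quadratic monomials is defined by $q(z)^\T\vech(\bH)=z^\T\bH z$. For a nonsymmetric matrix, $\lambda_{\max}$ refers to the symmetric part; any other continuous convention would serve. A gain is \emph{stabilizing} if the closed-loop matrix is Schur stable, that is, has spectral radius less than one.

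\section{Problem Setup}
\label{sec:setup}

Each node $i$ of an undirected graph $\cG$, with neighbor set $\mathcal{N}_i$, carries a system
\[
x_{i,t+1}=Ax_{i,t}+Bu_{i,t},
\]
where $A\in\mathbb{R}^{n\times n}$ and $B\in\mathbb{R}^{n\times m}$ are unknown. The matrices $Q_1\succ0$, $Q_2\succeq0$ and $R\succ0$ weight the states, the differences between neighbors, and the inputs. Let $d=d_{\max}(\cG)+1\ge2$, where $d_{\max}$ is the maximum degree. During learning, a subgraph $\cG_d$ on $d$ nodes is completed to a clique.

Write $\langle U_1,U_2\rangle$ for the $d\times d$ block matrix with $U_1$ in each diagonal block and $U_2$ in every other block. We call such a matrix \emph{patterned}. The clique has stacked state $\tx_t$, stacked input $\tu_t$, and LQR data
\begin{gather*}
\tA=\langle A,0\rangle,\qquad \tB=\langle B,0\rangle,\qquad \tR=\langle R,0\rangle,\\
\tQ=\langle Q_d-Q_2,\,-Q_2\rangle,\qquad Q_d=Q_1+dQ_2 .
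\end{gather*}

\subsection{Structure of the Problem and the Approach}

Let $\Pi=\mathbf{1}\mathbf{1}^\T/d$ be the averaging projection. Then
\begin{equation}
\label{eq:modes}
\langle U_1,U_2\rangle=(I-\Pi)\otimes\Delta U+\Pi\otimes\bar U,
\end{equation}
where $\Delta U=U_1-U_2$ and $\bar U=U_1+(d-1)U_2$. Hence sums, products, transposes, inverses and limits of patterned matrices are patterned, and are computed separately on the two components. The same holds for the order $\preceq$. For example, $\tQ$ has components $Q_d$ and $Q_1$, so $\tQ\succ0$.

The difficulty is that a $\mathcal{Q}$-function estimated from finitely many samples is neither exact nor patterned. We deal with both defects at once. Let $\Phi$ send an estimate $\bH$ to the true $\mathcal{Q}$-function of the gain that the algorithm computes from $\bH$, and let $\bH^*$ be the optimal $\mathcal{Q}$-function.
\begin{enumerate}
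\item No gain beats the optimal one, so $\Phi(\bH)\succeq\bH^*=\Phi(\bH^*)$ whether or not $\bH$ is patterned. Thus $\Phi$ has zero derivative at $\bH^*$.
\item Each evaluation starts from the previous estimate $\bH$. Its error is therefore a small \emph{fraction} of $\|\bH-\Phi(\bH)\|$. With the first point, this makes the actual iteration contract toward $\bH^*$ on a ball.
\item The exact iteration reaches that ball in finitely many steps. By continuity, so does the actual one.
\end{enumerate}

\subsection{Related Literature}

Monotone convergence of exact policy iteration goes back to Kleinman \cite{kleinman} and Hewer \cite{hewer}, and the proof of Proposition~\ref{prop:exact} repeats their argument. The $\mathcal{Q}$-learning scheme based on recursive least squares (RLS), and its convergence with a fixed evaluation length, are due to Bradtke, Ydstie and Barto \cite{byb}. The RLS error identity behind Proposition~\ref{prop:rls} is standard; see \cite{goodwin} and \cite[Eq.~(15)]{song}. Decompositions such as \eqref{eq:modes} are also standard for identical agents \cite{fax,borrelli}, and have been used in model-free design \cite{jing}.

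Among analyses of inexact policy iteration, the closest is that of Pang and Jiang \cite{pang}. They prove local input-to-state stability and combine it with entry into a neighborhood in finite time. We borrow this two-stage layout. Na and Lee \cite{na} likewise use continuity over finitely many steps for an actor-critic recursion. Krauth, Tu and Recht \cite{krauth} give global bounds through a contraction property of the Riccati operator. Rodr\'iguez, Sosa and Becerril \cite{rodriguez} give explicit local bounds, using an exact identity to show that the cost is flat to second order at the optimum. With evaluation errors that are merely bounded, \cite{pang,krauth,rodriguez} give convergence to a neighborhood. To reach the optimum itself, one must also show that the errors vanish. Here that step is unnecessary because the error is relative, as in the inexact Newton methods of Dembo, Eisenstat and Steihaug \cite{dembo}.

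Our contribution is to treat D2SPI as a recursion in the estimate alone and to obtain its local contraction from minimality. No perturbation bound for a gain, a Lyapunov equation or a Riccati equation is needed.

\section{Main Algorithm}
\label{sec:alg}

Let $p=d(n+m)$. Partition $\bH\in\mathbb{S}^p$ into blocks $\bH_{11},\bH_{12},\bH_{21},\bH_{22}$ according to state and input, and set $\bC=\diag(\tQ,\tR)$. D2SPI starts from a gain $K_1$, from $L_1=0$ and $\tau_1=0$, and from any $\tH_0\in\mathbb{S}^p$ and $\beta>0$.

\subsubsection{The Learning Phase}
At iteration $k$ the clique uses the gain $\tK_k=\langle K_k,L_k\rangle$. Every other agent uses
\begin{equation}
\label{eq:policy}
u_i=(K_k-L_k)x_i+\frac{\tau_k}{d-1}L_k\sum_{j\in\mathcal{N}_i}x_j .
\end{equation}
The clique is therefore unaffected by $\tau_k$ and by the other agents. When learning ends, all agents adopt \eqref{eq:policy}.

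\subsubsection{Subgraph Policy Evaluation}
Set $\theta=\vech(\tH_{k-1})$ and $\mathcal{P}=\beta I$. At each time step apply $\tu_t=\tK_k\tx_t+e_t$, where $e_t$ is an exploration signal, and form
\begin{equation}
\label{eq:regressor}
\begin{gathered}
z_t=(\tx_t,\tu_t),\qquad z_t^+=(\tx_{t+1},\tK_k\tx_{t+1}),\\
\zeta_t=q(z_t)-q(z_t^+),\qquad r_t=z_t^\T\bC z_t .
\end{gathered}
\end{equation}
Then replace $(\theta,\mathcal{P})$ by
\begin{equation}
\label{eq:rls}
\theta_+=\theta+\frac{\mathcal{P}\zeta_t(r_t-\zeta_t^\T\theta)}{1+\zeta_t^\T\mathcal{P}\zeta_t},
\quad
\mathcal{P}_+=\mathcal{P}-\frac{\mathcal{P}\zeta_t\zeta_t^\T\mathcal{P}}{1+\zeta_t^\T\mathcal{P}\zeta_t}.
\end{equation}
After finitely many steps, return $\tH_k=\vech^{-1}(\theta)$. We write $\Gamma_k=\sum_t\zeta_t\zeta_t^\T$ for the Gram matrix of this evaluation.

\subsubsection{The Control Components}
Take $\bH=\tH_k$. Let $(X_1,X_2)$, $(Y_1,Y_2)$ and $(Z_1,Z_2)$ be the first two agent-sized blocks in the top block rows of $\bH_{11}$, $\bH_{22}$ and $\bH_{21}$, respectively. With $\Delta$ and the bar as in \eqref{eq:modes}, compute
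\begin{equation}
\label{eq:update}
\begin{aligned}
F&=\big(Y_1-(d-1)Y_2(Y_1+(d-2)Y_2)^{-1}Y_2\big)^{-1},\\
G&=\bar Y^{-1}Y_2\,\Delta Y^{-1},\\
K&=-FZ_1+(d-1)GZ_2,\\
L&=-FZ_2+GZ_1+(d-2)GZ_2 .
\end{aligned}
\end{equation}
Write $\kappa(\bH)=\langle K,L\rangle$. The next gain is $\tK_{k+1}=\kappa(\tH_k)$.

\subsubsection{The Gain Margin}
With $D=K-L$, compute
\begin{equation}
\label{eq:margin}
\begin{aligned}
\Xi&=\Delta X-Q_d+D^\T\Delta Z+\Delta Z^\T D\\
&\qquad+D^\T(\Delta Y-R)D,\\
\mu&=\lambda_{\max}\big(\Xi+L^\T(\Delta Y-R)L\big),\\
\gamma&=\lambda_{\min}(Q_d+D^\T RD)/\mu,\\
\tau&=\sqrt{\gamma^2/(1+\gamma)} .
\end{aligned}
\end{equation}
These are functions of $\bH$, and $\tau_{k+1}=\tau(\tH_k)$.

\begin{assumption}
\label{ass:main}
$A+BK_1$ is Schur stable, and at least one of the following holds.
\begin{enumerate}
\item[(a)] \emph{Persistent excitation.} For given constants $\epsilon_0>0$ and $T_0$, every window of $T\ge T_0$ consecutive steps satisfies $\sum_t\zeta_t\zeta_t^\T\succeq\epsilon_0TI$.
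\item[(b)] \emph{Gaussian exploration.} $(A,B)$ is controllable, and the $e_t$ are independent $\mathcal{N}(0,\Sigma)$ vectors with $\Sigma\succ0$.
\end{enumerate}
\end{assumption}

\begin{remark}
\label{rem:reading}
The listing in \cite{atm} subtracts before forming monomials. It sets $\phi_t=z_t-z_t^+$, uses $\vech(\phi_t\phi_t^\T)$ as the regressor, and states persistent excitation for $\phi_t$. The proof in \cite{atm}, however, rests on the Bellman equation and on \cite{byb}, which require the regressor \eqref{eq:regressor} and its excitation. We therefore treat this as a misprint; Section~\ref{ex:regressor} shows that the correction is needed. Case (a) is the lower bound of \cite[Assumption 1]{atm} after this correction. Case (b) is the exploration signal actually prescribed in \cite{atm}, and for it we assume no excitation condition in either form.
\end{remark}

\section{Convergence and Stability Analyses}
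\label{sec:results}

For a stabilizing clique gain $\bK$, let $P(\bK)$ be its LQR cost matrix. Its $\mathcal{Q}$-function has the matrix
\[
H(\bK)=\bC+\bW^\T P(\bK)\bW,\qquad \bW=[\tA\ \ \tB].
\]
We first describe the algorithm with exact evaluations.

\begin{proposition}
\label{prop:exact}
Let $A+BK_1$ be Schur stable. The sequence
\[
\bH_1^\circ=H(\tK_1),\qquad \bH_{k+1}^\circ=H(\kappa(\bH_k^\circ))
\]
is well defined and converges to a matrix $\bH^*$. The gain $\tK^*=\kappa(\bH^*)=\langle K^*,L^*\rangle$ is the unique optimal LQR gain for $(\tA,\tB,\tQ,\tR)$. Moreover, $H(\bK)\succeq H(\tK^*)=\bH^*$ for every stabilizing $\bK$.
\end{proposition}

Next, a finite evaluation has a small relative error.

\begin{proposition}
\label{prop:rls}
If $\tK_k$ is stabilizing, then
\[
\|\tH_k-H(\tK_k)\|\le\frac{\|\tH_{k-1}-H(\tK_k)\|}{1+\beta\lambda_{\min}(\Gamma_k)} .
\]
\end{proposition}

These two facts give \cite[Theorem 2]{atm}, with a precise meaning for ``long enough.''

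\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass:main} there is a finite threshold $\ell$, depending only on $A,B,Q_1,Q_2,R,d,K_1,\tH_0$ and $\beta$, with the following property. Suppose each evaluation runs at least until $\lambda_{\min}(\Gamma_k)\ge\ell$. Then:
\begin{enumerate}
\item[(i)] Every $\tK_k$ is well defined and stabilizes the clique, and $K_k\to K^*$ and $L_k\to L^*$ geometrically.
\item[(ii)] If $A\ne0$, every $\tau_k$ is well defined, and $\tau_k\to\tau^*=\tau(\bH^*)>0$.
\item[(iii)] The threshold is reached in finite time. In case (a), any evaluation length $T\ge\max\{T_0,\ell/\epsilon_0\}$ suffices for all $k$. In case (b), every evaluation reaches it almost surely.
\end{enumerate}
\end{theorem}

If $A=0$, then $\mu(\bH^*)=0$ by \eqref{eq:mu} below, so the formula for $\tau^*$ divides by zero. Parts (i) and (iii) still hold, whatever values are assigned to $\tau_k$.

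The proof also shows that the estimates stay close to the exact sequence, so stability passes from the exact policies to the learned ones. Call a graph \emph{unsaturated} if each of its connected components has a node of degree less than $d-1$. If $\cG$ is connected, then the graph $\cG\setminus\cG_d$ induced on the nodes outside the clique is unsaturated, since each of its components has lost an edge to $\cG_d$.

\begin{corollary}
\label{cor:stability}
In Theorem~\ref{thm:main}, let $A\ne0$ and let $\ell$ be large enough, now depending also on the graph.
\begin{enumerate}
\item[(i)] If $\cG\setminus\cG_d$ is unsaturated, each learning-phase policy stabilizes the whole network.
\item[(ii)] If $\cG$ is unsaturated, the policy \eqref{eq:policy} used by all agents is stabilizing, for every $k$ and in the limit.
\end{enumerate}
Both conclusions hold for every graph if $\tau_k$ in \eqref{eq:policy} is multiplied by a fixed factor in $(0,1)$, on which $\ell$ may then depend.
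\end{corollary}

The corresponding statements in \cite{atm}, Theorem~1 and Corollary~1, have no condition on the graph. Section~\ref{ex:endpoint} shows that they can fail without one.

\section{Examples}
\label{sec:examples}

These examples are not used in the proofs. In all of them $n=m=1$, $d=2$ and $B=R=1$.

\subsection{The Regressor and Its Excitation}
\label{ex:regressor}

Let $A=0$, $Q_1=1$ and $Q_2=0$, so that $\tK^*=0$.

First use the printed regressor $\vech(\phi_t\phi_t^\T)$. For gains near zero, $\phi_t$ is an invertible linear function of $z_t$. The regression therefore has an exact solution, which depends continuously on the gain. At zero gain each agent has $(\phi_1,\phi_2)=(x-u,u)$ and
\[
x^2+u^2=\phi_1^2+2\phi_1\phi_2+2\phi_2^2 .
\]
The exact solution thus has $Z_1=Y_1=2$ and $Z_2=Y_2=0$, and \eqref{eq:update} returns $K=-1$. The proof of Proposition~\ref{prop:rls} applies to any exactly solvable regression. So if $\tK_k\to0$ and the Gram matrices are uniformly positive definite, the estimates tend to this solution and $K_k\to-1$, a contradiction.

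Now use the regressor \eqref{eq:regressor}, but require only that $\phi_t$ be persistently exciting. Take $K_1=1/2$ and $\tx_1=0$. Let $\tH_0$ have patterned blocks with $(X_1,Z_1,Y_1)=(1,-4/5,8/5)$ and $X_2=Y_2=Z_2=0$. Choose $e_t$ so that $\tu_t$ cycles through $(1,0),(0,0),(0,1),(0,0)$. At each step one agent is at rest. The other has either $z=(0,1)$ and $z^+=(1,1/2)$, or $z=(1,0)$ and $z^+=0$. The periodic sequence $\phi_t$ spans $\mathbb{R}^4$, so it is persistently exciting. Yet $\zeta_t^\T\vech(\tH_0)=1=r_t$ at every step. The estimate never moves, and $K_k=1/2$ for all $k$.

\subsection{The Endpoint of the Gain Margin}
\label{ex:endpoint}

Let $\cG$ be a single edge, with $A=1$, $Q_1=4/63$ and $Q_d=64/9$. By \eqref{eq:modes}, the Riccati equation splits into $P^2/(1+P)=Q_d$ and $P^2/(1+P)=Q_1$, with solutions $8$ and $2/7$. Hence
\[
K^*-L^*=-\tfrac89,\quad L^*=\tfrac13,\quad \gamma^*=8,\quad \tau^*=\tfrac83 .
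\]
Under the limiting policy \eqref{eq:policy}, the closed loop has eigenvalues $\frac19\pm\frac89$. One of them equals $1$.

The same can happen during learning. Let $\cG$ consist of two disjoint edges, one of which is $\cG_d$. Take $A=1$, $Q_1=96/275$, $Q_d=576/25$, $K_1=-24/25$ and $\tH_0=H(\tK_1)$. The first evaluation is then exact, with cost components $24$ and $14/11$. It gives $K_2-L_2=-24/25$, $L_2=1/5$ and $\tau_2=24/5$. The other edge has the closed-loop eigenvalue $\frac1{25}+\frac{24}{25}=1$.

\section{Concluding Remarks}
\label{sec:conclusion}

D2SPI tolerates finite evaluations because the optimum is a critical point of the policy iteration map, and because each evaluation starts from the last estimate. The proof uses only that $\kappa$ is smooth and agrees with the greedy gain on positive definite matrices with patterned blocks. It therefore applies unchanged if, for example, the blocks are averaged over the clique. As in \cite{atm}, the required evaluation length is shown to exist but is not computed. We have not revisited the suboptimality bound \cite[Theorem 3]{atm}.

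\appendices
\section{Analysis and Proofs}

\subsection{Underlying Model of the Clique}

For a clique gain $\bK$ and $\bH\in\mathbb{S}^p$, write
\[
\AK=\tA+\tB\bK,\qquad
\bH[\bK]=\begin{bmatrix}I\\ \bK\end{bmatrix}^\T\bH\begin{bmatrix}I\\ \bK\end{bmatrix}.
\]
For stabilizing $\bK$, the cost matrix $P(\bK)=\sum_{j\ge0}(\AK^j)^\T\bC[\bK]\AK^j$ is the unique solution of the linear equation $\bP=\bC[\bK]+\AK^\T\bP\AK$. By Cramer's rule, $P$ and $H$ are smooth on the open set of stabilizing gains. The same equation reads
\begin{equation}
\label{eq:bellman}
H(\bK)[\bK]=P(\bK).
\end{equation}
For $\bH\succ0$, the \emph{greedy gain} is $g=g(\bH)=-\bH_{22}^{-1}\bH_{21}$. Completing the square gives
\begin{equation}
\label{eq:square}
\bH[\bK]=\bH[g]+(\bK-g)^\T\bH_{22}(\bK-g).
\end{equation}

\subsection{Technical Observations and Main Proofs}

\begin{lemma}
\label{lem:compare}
Let $\bP\succeq0$ and $\bH=\bC+\bW^\T\bP\bW$. If $\bH[\bK]\preceq\bP$, then $\bK$ is stabilizing and $P(\bK)\preceq\bP$. If $\bH[\bK]\succeq\bP$ and $\bK$ is stabilizing, then $P(\bK)\succeq\bP$.
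\end{lemma}

\begin{proof}
We have $\bH[\bK]=\bC[\bK]+\AK^\T\bP\AK$. Iterating the first hypothesis $J$ times gives
\[
\sum_{j<J}(\AK^j)^\T\bC[\bK]\AK^j+(\AK^J)^\T\bP\AK^J\preceq\bP .
\]
So the series converges, and $\bC[\bK]\succ0$ forces $\AK^j\to0$. Let $J\to\infty$. For the second claim, reverse the inequality.
\end{proof}

\begin{lemma}
\label{lem:greedy}
If $\bH\succ0$ has patterned blocks, then the inverses in \eqref{eq:update} exist and $\kappa(\bH)=g(\bH)$.
\end{lemma}

\begin{proof}
By \eqref{eq:modes}, $\Delta Y$ and $\bar Y$ are positive definite, and so is their convex combination $Y_1+(d-2)Y_2$. Also, $\bH_{22}^{-1}$ is patterned, with off-diagonal block $(\bar Y^{-1}-\Delta Y^{-1})/d=-G$. If $F'$ is its diagonal block, then $\bH_{22}\bH_{22}^{-1}=I$ reads
\[
Y_1F'-(d-1)Y_2G=I,\quad Y_2F'=(Y_1+(d-2)Y_2)G .
\]
Eliminating $G$ gives $F'=F$. Multiplying out $g(\bH)=-\langle F,-G\rangle\langle Z_1,Z_2\rangle$ gives $\langle K,L\rangle$.
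\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:exact}}
Start from $\bK_1^\circ=\tK_1$, and put $\bP_k=P(\bK_k^\circ)$, $\bH_k^\circ=H(\bK_k^\circ)$ and $\bK_{k+1}^\circ=g(\bH_k^\circ)$. By \eqref{eq:square} and \eqref{eq:bellman},
\begin{equation}
\label{eq:improve}
\bH_k^\circ[\bK_{k+1}^\circ]\preceq\bH_k^\circ[\bK_k^\circ]=\bP_k .
\end{equation}
By Lemma~\ref{lem:compare}, $\bK_{k+1}^\circ$ is stabilizing and $0\preceq\bP_{k+1}\preceq\bP_k$. So $\bP_k$ has a limit $\bP^*$. It follows that $\bH_k^\circ\to\bH^*=\bC+\bW^\T\bP^*\bW\succ0$, that $\bK_k^\circ\to\tK^*=g(\bH^*)$, and that $\bH^*[\tK^*]=\bP^*$.

By both parts of Lemma~\ref{lem:compare}, $\tK^*$ is stabilizing and $P(\tK^*)=\bP^*$. For any stabilizing $\bK$, \eqref{eq:square} gives $\bH^*[\bK]\succeq\bP^*$. Hence $P(\bK)\succeq\bP^*$ and $H(\bK)\succeq\bH^*$. If $P(\bK)=\bP^*$, then $\bH^*[\bK]=\bP^*$ by \eqref{eq:bellman}, so $\bK=\tK^*$ by \eqref{eq:square}.

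Finally, $\tK_1$ is patterned. By \eqref{eq:modes}, so are all the gains and cost matrices above, and the blocks of $\bH_k^\circ$ and $\bH^*$. Lemma~\ref{lem:greedy} lets us replace $g$ by $\kappa$. \hfill$\square$

\subsubsection{Proof of Proposition~\ref{prop:rls}}
Let $h=\vech H(\tK_k)$. Since $\bW z_t=\tx_{t+1}$, \eqref{eq:bellman} gives $\zeta_t^\T h=r_t$, whatever $e_t$ is. The update \eqref{eq:rls} can therefore be written as
\[
\mathcal{P}_+^{-1}=\mathcal{P}^{-1}+\zeta_t\zeta_t^\T,\qquad
\theta_+=\theta-\mathcal{P}_+\zeta_t\zeta_t^\T(\theta-h).
\]
Thus $\mathcal{P}_+^{-1}(\theta_+-h)=\mathcal{P}^{-1}(\theta-h)$. Over the whole evaluation this gives
\[
(I+\beta\Gamma_k)(\vech\tH_k-h)=\vech\tH_{k-1}-h ,
\]
and the bound follows. \hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:main}}
\emph{Part (i).} Let $\mathcal{D}\subset\mathbb{S}^p$ be the open set on which $\kappa$ is defined and stabilizing. The map $\Phi=H\circ\kappa$ is smooth on $\mathcal{D}$. By Proposition~\ref{prop:exact}, $\mathcal{D}$ contains
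\[
\Omega=\{\bH_1^\circ,\bH_2^\circ,\dots\}\cup\{\bH^*\}.
\]
Fix any open set $\mathcal{O}$ with $\Omega\subset\mathcal{O}\subset\mathcal{D}$. We show that, for large $\ell$,
\begin{equation}
\label{eq:claim}
\tH_k\in\mathcal{O}\ \text{ for all }k\ge1,\qquad \|\tH_k-\bH^*\|=O(2^{-k}).
\end{equation}
Part (i) follows because $\tK_{k+1}=\kappa(\tH_k)$ and $\kappa$ is smooth.

Put $\delta=1/(1+\beta\ell)$. Whenever $\tH_k\in\mathcal{D}$, Proposition~\ref{prop:rls} gives
\begin{equation}
\label{eq:step}
\|\tH_{k+1}-\Phi(\tH_k)\|\le\delta\,\|\tH_k-\Phi(\tH_k)\| .
\end{equation}

For every vector $z$, the function $\bH\mapsto z^\T\Phi(\bH)z$ has a minimum at $\bH^*$, by Proposition~\ref{prop:exact}. Its derivative there is zero. A symmetric matrix is determined by its quadratic form, so $\Phi'(\bH^*)=0$. Hence there is an open ball $\mathcal{B}\subset\mathcal{O}$, centered at $\bH^*$, on which
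\[
\|\Phi(\bH)-\bH^*\|\le\tfrac14\|\bH-\bH^*\| .
\]
If $\delta\le\frac15$ and $\tH_k\in\mathcal{B}$, then \eqref{eq:step} gives
\begin{align*}
\|\tH_{k+1}-\bH^*\|&\le\big(\tfrac14+\tfrac15\cdot\tfrac54\big)\|\tH_k-\bH^*\|\\
&=\tfrac12\|\tH_k-\bH^*\| .
\end{align*}
Once in $\mathcal{B}$, the estimates therefore stay there and converge at the stated rate.

It remains to reach $\mathcal{B}$. For each fixed $k$, we claim that $\tH_k$ is defined for small $\delta$ and tends to $\bH_k^\circ$ as $\delta\to0$, uniformly over the data. For $k=1$ this is Proposition~\ref{prop:rls}. It passes from $k$ to $k+1$ by \eqref{eq:step} and the continuity of $\Phi$ at $\bH_k^\circ$. Now choose $k_0$ with $\bH_{k_0}^\circ\in\mathcal{B}$. For small $\delta$ we have $\tH_1,\dots,\tH_{k_0}\in\mathcal{O}$ and $\tH_{k_0}\in\mathcal{B}$. This proves \eqref{eq:claim}.

\emph{Part (ii).} Each $\bH\in\Omega$ equals $\bC+\bW^\T\bP\bW$ for a patterned $\bP\succ0$. Let $V\succ0$ be the $\Delta$-component of $\bP$. Then
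\[
\Delta X=Q_d+A^\T VA,\quad \Delta Y=R+B^\T VB,\quad \Delta Z=B^\T VA .
\]
With $A_D=A+BD$, substitution in \eqref{eq:margin} gives
\begin{equation}
\label{eq:mu}
\mu(\bH)=\lambda_{\max}\big(A_D^\T VA_D+(BL)^\T V(BL)\big).
\end{equation}
By Lemma~\ref{lem:greedy} and \eqref{eq:modes}, $D=-\Delta Y^{-1}\Delta Z$, that is, $RD=-B^\T VA_D$. So $A_D=0$ would force $D=0$ and $A=0$. Thus $\mu>0$ on $\Omega$ when $A\ne0$. Apply \eqref{eq:claim} with $\mathcal{O}=\{\bH\in\mathcal{D}:\mu(\bH)>0\}$, on which $\tau$ is continuous and positive.

\emph{Part (iii).} Case (a) is immediate. For case (b), suppose the evaluations before the $k$th have reached the threshold. Then $\bK=\tK_k$ is stabilizing, because the proof of this in Part (i) uses only those evaluations. Condition on the past. During the $k$th evaluation,
\[
z_t^+=\bM z_t,\quad z_{t+1}=\bM z_t+(0,e_{t+1}),\quad
\bM=\begin{bmatrix}I\\ \bK\end{bmatrix}\bW .
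\]
The matrix $\bM$ is Schur stable, since it has the same nonzero eigenvalues as $\AK$. So $z_t$ is a stationary ergodic Gaussian process plus a geometrically decaying term. By the ergodic theorem, the averages of $\zeta_t\zeta_t^\T$ converge almost surely to the stationary mean $\mathbb{E}[\zeta\zeta^\T]$.

The stationary law of $z$ has a density, because $(\AK,\tB)$ is controllable and $\Sigma\succ0$. For $E\in\mathbb{S}^p$, we have $\zeta^\T\vech(E)=z^\T(E-\bM^\T E\bM)z$. This vanishes almost surely only if $E=\bM^\T E\bM$, which by iteration forces $E=0$. Hence $\mathbb{E}[\zeta\zeta^\T]\succ0$, and $\lambda_{\min}(\Gamma_k)\to\infty$ almost surely as the evaluation continues. Induction on $k$ completes the proof. \hfill$\square$

\subsubsection{Proof of Corollary~\ref{cor:stability}}
Let $\bH\in\Omega$, keep the notation of Part (ii) above, and put $S=Q_d+D^\T RD$. The $\Delta$-component of \eqref{eq:improve}, or of its limit, is $S+A_D^\T VA_D\preceq V$.

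We use Young's inequality, as in \cite[Proposition 3]{atm}. Given $|s|<\tau$, choose $c\in(0,\gamma)$ with $s^2\le c^2/(1+c)$. Then $s^2(1+1/c)\le c$, and \eqref{eq:mu} gives
\begin{align*}
&(A_D+sBL)^\T V(A_D+sBL)\\
&\quad\preceq(1+c)A_D^\T VA_D+s^2(1+1/c)(BL)^\T V(BL)\\
&\quad\preceq A_D^\T VA_D+c\mu I\ \prec\ A_D^\T VA_D+S\ \preceq\ V .
\end{align*}
So $A_D+sBL$ is Schur stable whenever $|s|<\tau$.

Let $\mathcal{A}$ be the adjacency matrix of $\cG\setminus\cG_d$ in (i), and of $\cG$ in (ii). The agents using \eqref{eq:policy} have the closed-loop matrix
\[
I\otimes A_D+\tfrac{\tau}{d-1}\,\mathcal{A}\otimes BL .
\]
In (i) the full closed loop is block triangular, and its other diagonal block is the stable closed loop of the clique. Diagonalizing $\mathcal{A}$ gives the blocks $A_D+sBL$ with $s=\tau\lambda/(d-1)$, where $\lambda$ runs over the eigenvalues of $\mathcal{A}$.

Inspecting an eigenvector entry of largest modulus shows that $|\lambda|\le d-1$. If equality holds, that node has $d-1$ neighbors with entries of the same modulus, and so its whole component is $(d-1)$-regular. Hence $|s|<\tau$ if the graph is unsaturated, or if the coupling is reduced by a factor in $(0,1)$.

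The network closed loop is thus Schur stable for every $\bH\in\Omega$. It depends continuously on $\bH\in\mathcal{D}$ wherever $\mu>0$. Apply \eqref{eq:claim} with $\mathcal{O}$ the open set on which $\mu>0$ and this closed loop is Schur stable. This covers every $k\ge2$ and the limit. For $k=1$ the closed loop is $I\otimes(A+BK_1)$. \hfill$\square$

\end{document}
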